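\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\conv}{\mathrm{conv}}

\begin{document}

\title{Sharp limits on the gain from a regression model when estimating ROC curves with missing biomarkers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much precision can be gained in ROC analysis by assuming that the biomarker is a regression function plus an independent error. The biomarker has a bounded density in each population and may be missing at random. Precision is measured by the local asymptotic minimax variance. When the true ROC curve is the diagonal, we find the smallest variance for the area under the curve (AUC) over all covariate and error distributions. With complete data it is $6/7$ of the Mann--Whitney variance. Away from the diagonal we give a lower bound that is not claimed to be sharp. For the curve itself, we find the smallest variance at any point of a given height and positive slope, assuming that the densities are continuous at the cut--off. With complete data on the diagonal, it integrates to $3/5$ of the corresponding value for the empirical curve. Convolution--based estimators approach the sharp bounds in explicit linear models. The main tool is a sharp inequality for the rank of a sum of two independent random variables.
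\end{abstract}

\section{Introduction}

Consider a continuous biomarker with distribution function $F_D$ among diseased subjects and $F_H$ among healthy ones. Its ability to separate the two populations is described by the curve
$$\ROC(p)=1-F_D\left(F_H^{-1}(1-p)\right),\qquad 0<p<1,$$
and is summarized by $\AUC=\int_0^1\ROC(p)\,dp$. With complete data, plugging in the empirical distribution functions gives the empirical curve (see Hsieh and Turnbull, 1996), whose area is the Mann--Whitney statistic.

When some biomarkers are missing, covariates may be used to recover information. Long \textsl{et al.} (2011) proposed doubly robust estimators of the AUC. Bianco \textsl{et al.} (2022) studied inverse probability weighting, a smoothed version of it, and a convolution--based estimator. The last one assumes a regression model with errors independent of the covariates, and it is proved to be uniformly consistent. In their simulation with complete samples of size 100 and $\AUC=0.56$, it lowers the mean squared error of the curve by about 12\%, but that of the AUC by less than 1\%. One may ask whether other distributions, or a better estimator, would produce a much larger gain.

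Earlier work gives efficiency bounds at a fixed distribution. M\"uller \textsl{et al.} (2006) showed that a regression structure can improve estimation even when nothing is missing. The closest reference is M\"uller (2009), who obtained the efficient influence function of a linear functional under a parametric regression model with independent errors and responses missing at random. Sued and Yohai (2013) used convolution estimators for location functionals. Bounds without the regression model are given in Robins \textsl{et al.} (1994) and Hahn (1998), and Xu and Tan (2026) derive one for the Mann--Whitney probability with auxiliary covariates and censoring. We know of no result on how far apart the bounds with and without the regression model can be for the ROC curve or its area.

In this paper, we minimize the variance bound of the regression model over all covariate and error distributions. The question is of the type studied by Hodges and Lehmann (1956), who showed that the efficiency of the Wilcoxon test relative to the $t$--test is at least $0.864$. Here the competitor is any estimator, even one that knows the propensities and knows the regression functions up to their intercepts. With complete data and $F_D=F_H$, such an estimator can remove at most one seventh of the asymptotic variance of the Mann--Whitney statistic, and this fraction is best possible. We also obtain the sharp bound for every proportion of missing biomarkers, and sharp pointwise bounds for the curve, both on and off the diagonal. For the AUC off the diagonal we prove only a lower bound, and the best constant remains open.

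The AUC results rest on the following inequality. If $U$ and $V$ are independent and $U+V$ has a continuous distribution function $F$, then
\begin{equation}\label{eq:intro}
\Var\E\{F(U+V)\mid U\}+\Var\E\{F(U+V)\mid V\}\ \ge\ \frac67\,\Var F(U+V).
\end{equation}
Ranking is known to create interaction in an additive model (Blair \textsl{et al.}, 1987). Inequality \eqref{eq:intro} says that, with two independent summands, this interaction accounts for at most one seventh of the variance of the ranks. Its proof combines a variant of the 123 theorem of Alon and Yuster (1995) with a strengthening, for points on a line, of the Kruskal--Katona bound on triangles.

Section \ref{sec:est} describes the model and the estimators. The efficiency results are stated in Section \ref{sec:eff}, and Section \ref{sec:num} evaluates the bounds numerically. All proofs are in the Appendix.

\section{The estimators}\label{sec:est}

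\subsection{The model and the convolution--based estimators}

For $i=D,H$, let $(y_{i,j},\bx_{i,j},\delta_{i,j})$, $1\le j\le n_i$, be independent copies of $(y_i,\bx_i,\delta_i)$, and put $n=n_D+n_H$. The two samples are independent. The covariates are always recorded, while $y_{i,j}$ is recorded only if $\delta_{i,j}=1$. As in Bianco \textsl{et al.} (2022), the model is
\begin{equation}\label{eq:model}
y_i=\mu_i(\bx_i)+\epsilon_i,\qquad \epsilon_i\ \mbox{independent of}\ \bx_i,\qquad
\P(\delta_i=1\mid y_i,\bx_i)=\pi_i(\bx_i).
\end{equation}
It follows that $\epsilon_i$ is independent of $(\bx_i,\delta_i)$. We write $a_i=\E\pi_i(\bx_i)$ for the expected fraction of observed biomarkers. The errors need not be centred, so an intercept is regarded as part of their distribution. No stochastic ordering between $F_D$ and $F_H$ is imposed.

Given an estimator $\widehat\mu_i$, combine the $\ell$th fitted value with the $j$th available residual to form $\widehat y_{i,j\ell}=\widehat\mu_i(\bx_{i,\ell})+y_{i,j}-\widehat\mu_i(\bx_{i,j})$, and set
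$$\widehat F_{i,\conv}(y)=\frac{1}{n_i\sum_j\delta_{i,j}}\sum_{j,\ell}\delta_{i,j}\,\I\{\widehat y_{i,j\ell}\le y\}.$$
Plugging these functions into the definitions of the curve and its area gives $\widehat{\ROC}_{\conv}$ and $\widehat{\AUC}_{\conv}$.

\subsection{The variances to be compared}

For a bounded function $\varphi$, define
$$v_{i,1}(\varphi)=\Var\E\{\varphi(y_i)\mid\bx_i\},\qquad
v_{i,2}(\varphi)=\Var\E\{\varphi(y_i)\mid\epsilon_i\},\qquad
W_i(\varphi)=v_{i,1}(\varphi)+\frac{v_{i,2}(\varphi)}{a_i}.$$
Let $\tau_i=\lim n_i/n$, $c=F_H^{-1}(1-p)$ and $\I_c=\I_{(-\infty,c]}$. The variances associated with model \eqref{eq:model} are
$$\sigma^2_{\AUC}=\frac{W_D(F_H)}{\tau_D}+\frac{W_H(F_D)}{\tau_H},\qquad
\sigma^2_{\ROC}(p)=\frac{W_D(\I_c)}{\tau_D}+\ROC'(p)^2\,\frac{W_H(\I_c)}{\tau_H}.$$

With complete data, the asymptotic variances of the empirical estimators, normalized by $\sqrt n$, are obtained by replacing $W_i(\varphi)$ with $\Var\varphi(y_i)$. In particular, the Mann--Whitney variance is $\kappa_D/\tau_D+\kappa_H/\tau_H$, where $\kappa_D=\Var F_H(y_D)$ and $\kappa_H=\Var F_D(y_H)$. Both $\kappa_i$ equal $1/12$ when $F_D=F_H$.

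If $F_D=F_H=F$ and both propensities equal a constant $a$, the efficiency bound for the AUC without the regression model (Robins \textsl{et al.}, 1994; Hahn, 1998) takes the form
$$\sigma^2_{\rm free}=\sum_{i=D,H}\frac1{\tau_i}\left\{v_{i,1}(F)+\frac{1/12-v_{i,1}(F)}{a}\right\}.$$
For $a=1$ this is the Mann--Whitney variance.

\section{Efficiency results}\label{sec:eff}

We use the following assumptions, for $i=D,H$.
\begin{enumerate}[label=\textbf{C\arabic*}]
\item\label{C1} Model \eqref{eq:model} holds and $a_i>0$.
\item\label{C2} $n_i/n\to\tau_i\in(0,1)$.
\item\label{C3} $F_i$ has a bounded density $f_i$.
\item\label{C4} $f_i$ is continuous at $c=F_H^{-1}(1-p)$, and $f_H(c)>0$.
\item\label{C5} $\max_{j,\ell}|(\widehat\mu_i-\mu_i)(\bx_{i,j})-(\widehat\mu_i-\mu_i)(\bx_{i,\ell})|=o_{\P}(n^{-1/2})$.
\end{enumerate}
Assumption \ref{C5} is strong and plays no role in the lower bounds. It is needed only for sharpness, and we verify it in our examples with estimated slopes.

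The first result explains the role of $\sigma^2_{\AUC}$ and $\sigma^2_{\ROC}(p)$. It is a two--sample version, for non--smooth functionals, of calculations in M\"uller (2009).

\begin{proposition}\label{prop}
Assume \ref{C1} to \ref{C3}. Let $(\theta,\sigma^2)$ be $(\AUC,\sigma^2_{\AUC})$ or, if \ref{C4} also holds, $(\ROC(p),\sigma^2_{\ROC}(p))$.
\begin{itemize}
\item[a)] There are models $P_t$, for $t$ near $0$, that satisfy \eqref{eq:model} with the same $\mu_i$ and $\pi_i$, such that $P_0$ is the given model and every sequence of estimators satisfies
$$\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|t|\le K/\sqrt n}n\,\E_t\{\widehat\theta_n-\theta(t)\}^2\ge\sigma^2.$$
Here $\theta(t)$ is the value of the parameter under $P_t$.
\item[b)] Under \ref{C5}, $\sqrt n(\widehat\theta_{\conv}-\theta)$ converges in distribution to $N(0,\sigma^2)$.
\end{itemize}
\end{proposition}

A lower bound on $\sigma^2$ therefore applies to every estimator, however the regression functions are modelled. To bound $\sigma^2_{\AUC}$ we need a weighted form of \eqref{eq:intro}.

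\begin{theorem}\label{thm:rank}
Let $U$ and $V$ be independent real random variables whose sum has a continuous distribution function $F$. Put
$$A=12\Var\E\{F(U+V)\mid U\},\qquad B=12\Var\E\{F(U+V)\mid V\}.$$
Then, for every $0<z\le1$,
\begin{equation}\label{eq:rank}
zA+B\ \ge\ z-\frac{z^4}{7}.
\end{equation}
For each $z$, the right--hand side is the infimum over all such $U$ and $V$.
\end{theorem}

The numbers $A$ and $B$ are the first--order Sobol' indices of the ranks, also called copula correlation ratios (see Ansari and Rockel, 2026).

We call a model \textsl{simple linear} if, in both populations, the covariate is scalar, $\mu_i(x)=b_ix$, the propensity is constant and $f_i$ is positive and bounded. In the sharpness statements below, $\tau_i\in(0,1)$ and $a_i\in(0,1]$ are arbitrary, and the slopes $b_i$ are estimated from the data as in Lemma \ref{lem:slope}.

\begin{theorem}\label{thm:auc}
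\begin{itemize}
\item[a)] If \ref{C1} to \ref{C3} hold and $F_D=F_H$, then
\begin{equation}\label{eq:auc}
\sigma^2_{\AUC}\ \ge\ \sum_{i=D,H}\frac{1}{12\,\tau_i}\left(1-\frac{a_i^3}{7}\right).
\end{equation}
With complete data, the right--hand side is $6/7$ of the Mann--Whitney variance.
\item[b)] There are simple linear models with $F_D=F_H$ in which the asymptotic variance of $\widehat{\AUC}_{\conv}$ is arbitrarily close to this bound.
\end{itemize}
\end{theorem}

When biomarkers are missing, part of the gain over the complete cases is available without a regression model. The next result isolates the part that is due to the model.

\begin{corollary}\label{cor:free}
Assume that \ref{C1} to \ref{C3} hold, $F_D=F_H$ and $\pi_D\equiv\pi_H\equiv a$. Let $z$ be the unique root in $(0,1]$ of $(1-a)z^4=7a(1-z)$. Then
$$\frac{\sigma^2_{\AUC}}{\sigma^2_{\rm free}}\ \ge\ e(a)=z-\frac{z^4}{7},$$
and $e(a)$ is the infimum of this ratio. In particular, $e(1)=6/7$ and $e(a)\sim(7a)^{1/4}$ as $a\to0$.
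\end{corollary}

Off the diagonal, let $\rho_i$ be the correlation between $F_D(y_i)$ and $F_H(y_i)$, with $\rho_i=0$ if $\kappa_i=0$. Thus $\rho_H$ is the correlation between a uniform variable and its image under the ROC curve, and $\rho_D$ is the same quantity for the inverse curve.

\begin{corollary}\label{cor:off}
Under \ref{C1} to \ref{C3},
$$\sigma^2_{\AUC}\ \ge\ \sum_{i=D,H}\frac{\kappa_i}{7\,\tau_i}\left(\sqrt6\,\rho_i-\sqrt{1-\rho_i^2}\right)_+^2.$$
\end{corollary}

This bound depends on the distributions only through the ROC curve. It tends to $6/7$ of the complete--data Mann--Whitney variance as the curve tends uniformly to the diagonal.

For the curve itself, a sharp bound is available off the diagonal too. For $0\le q\le1$ and $m=\min(q,1-q)$, define
$$w_a(q)=\begin{cases}
\dfrac43\sqrt{\dfrac2a}\;m^{3/2}-\left(1+\dfrac1a\right)m^2,& m\le a/2,\\[3mm]
q(1-q)-\dfrac a{12},& m\ge a/2.
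\end{cases}$$

\begin{theorem}\label{thm:roc}
\begin{itemize}
\item[a)] Under \ref{C1} to \ref{C4},
$$\sigma^2_{\ROC}(p)\ \ge\ \frac{w_{a_D}(\ROC(p))}{\tau_D}+\ROC'(p)^2\,\frac{w_{a_H}(p)}{\tau_H}.$$
Given any $p\in(0,1)$, any height $\ROC(p)\in(0,1)$ and any slope $\ROC'(p)>0$, there are simple linear models with these values in which the asymptotic variance of $\widehat{\ROC}_{\conv}(p)$ is arbitrarily close to this bound.
\item[b)] If \ref{C1} to \ref{C3} hold, $F_D=F_H$, and \ref{C4} holds for almost every $p$, then
$$\int_0^1\sigma^2_{\ROC}(p)\,dp\ \ge\ \sum_{i=D,H}\frac1{\tau_i}\left(\frac16-\frac{a_i}{12}+\frac{a_i^2}{60}\right).$$
When $a_D=a_H$, the integrated asymptotic variance of $\widehat{\ROC}_{\conv}$ approaches this bound in simple linear models. With complete data, the bound is $3/5$ of the value for the empirical curve.
\end{itemize}
\end{theorem}

\section{Numerical values of the bounds}\label{sec:num}

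Table \ref{tab} evaluates the sharp bounds for $F_D=F_H$. Each entry is the smallest possible ratio of the variance bound under model \eqref{eq:model} to the variance of a procedure that does not use the model. The complete--case row is $a-a^4/7$, since that estimator has variance $\sum_i1/(12a\tau_i)$. The last row is $w_1(p)/\{p(1-p)\}$.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
\hline
Constant propensity $a$ & 1 & 0.75 & 0.50 & 0.25 & 0.10\\ \hline
AUC, complete--case Mann--Whitney & 0.857 & 0.705 & 0.491 & 0.249 & 0.100\\
AUC, model--free bound & 0.857 & 0.838 & 0.809 & 0.751 & 0.663\\ \hline\hline
False positive rate $p$ & 0.50 & 0.25 & 0.10 & 0.05 & 0.01\\ \hline
Empirical curve, complete data & 0.667 & 0.590 & 0.440 & 0.339 & 0.170\\ \hline
\end{tabular}
\caption{\label{tab}Worst--case asymptotic efficiencies when the true curve is the diagonal.}
\end{table}

On the diagonal, even with three quarters of the biomarkers missing completely at random, the regression model cannot lower the model--free bound for the AUC by more than a quarter. With complete data, large gains are confined to the ends of the curve.

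Gaussian models are far from extremal. If $U$ and $V$ are normal and $U$ explains a fraction $\lambda$ of the variance, the usual formula for the Spearman correlation of a normal pair gives
$$A+B=\frac6\pi\left\{\arcsin\frac\lambda2+\arcsin\frac{1-\lambda}2\right\}\ge\frac{12}{\pi}\arcsin\frac14\approx0.965.$$
The complete--data simulation of Bianco \textsl{et al.} (2022) is Gaussian and close to the diagonal, with $\lambda>0.94$ in both populations. For such $\lambda$ we have $A+B>0.99$, in line with the small gain reported there for the AUC.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop}]
Take $(\varphi_D,\varphi_H)=(F_H,-F_D)$ for the AUC and $(\varphi_D,\varphi_H)=(-\I_c,\ROC'(p)\I_c)$ for the curve, where $\ROC'(p)=f_D(c)/f_H(c)$. Then $\sigma^2=\sum_iW_i(\varphi_i)/\tau_i$. Let $g_{i,1}(\bx_i)$ and $g_{i,2}(\epsilon_i)$ be the centred conditional expectations of $\varphi_i(y_i)$ given $\bx_i$ and given $\epsilon_i$.

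a) We may assume $\sigma^2>0$. Under $P_t$, multiply the law of $\bx_i$ by $1+tg_{i,1}/\tau_i$ and that of $\epsilon_i$ by $1+tg_{i,2}/(a_i\tau_i)$. The score of one observation is $\{g_{i,1}(\bx_i)+\delta_ig_{i,2}(\epsilon_i)/a_i\}/\tau_i$. It is bounded and has variance $W_i(\varphi_i)/\tau_i^2$. A Taylor expansion shows that the log--likelihood ratio at $t=h/\sqrt n$ is $h\Delta_n-h^2\sigma^2/2+o_{\P}(1)$, with $\Delta_n$ asymptotically $N(0,\sigma^2)$. For such a family, and $\theta(t)$ differentiable at $0$, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the risk in a) from below by $\theta'(0)^2/\sigma^2$. It remains to show that $\theta'(0)=\sigma^2$.

Uniformly over $|\psi|\le1$,
$$\E_t\psi(y_i)=\E\psi(y_i)+tL_i(\psi)+O(t^2),\qquad
L_i(\psi)=\tau_i^{-1}\E\left[\psi(y_i)\left\{g_{i,1}(\bx_i)+g_{i,2}(\epsilon_i)/a_i\right\}\right].$$
Note that $L_i(\varphi_i)=W_i(\varphi_i)/\tau_i$. As $\AUC=\P(y_D>y_H)$, its derivative is $L_D(F_H)-L_H(F_D)=\sigma^2$. For the curve, $L_i(\I_y)$ is continuous in $y$, so \ref{C4} shows that the perturbed quantile is $c-tL_H(\I_c)/f_H(c)+o(t)$. Hence $\theta'(0)=-L_D(\I_c)+\ROC'(p)L_H(\I_c)=\sigma^2$.

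b) Let $\widetilde y_{i,j\ell}=\mu_i(\bx_{i,\ell})+\epsilon_{i,j}$, and let $\widetilde F_i$ be the estimator built from these values. By \ref{C5}, for each $\gamma>0$ and with probability tending to one,
\begin{equation}\label{eq:close}
\max_{i,j,\ell}|\widehat y_{i,j\ell}-\widetilde y_{i,j\ell}|\le\gamma/\sqrt n.
\end{equation}
A one-- or two--sample $V$--statistic of fixed order differs from its H\'ajek projection by $O(1/n)$ in $L^2$, uniformly over kernels bounded by one. Indeed, the terms with repeated indices contribute $O(1/n)$, and the rest is controlled by the variance formula for $U$--statistics (Hoeffding, 1948).

Apply this fact to the kernel $\delta_{i,j}[\I\{\widetilde y_{i,j\ell}\le y\}-F_i(y)]$ at $y=c+s/\sqrt n$, and divide by $n_i^{-1}\sum_j\delta_{i,j}\to a_i$. Since $F_i$ is continuous, the projected kernel converges in $L^2$ to its value at $c$. Thus, for each fixed $s$,
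\begin{equation}\label{eq:local}
\sqrt n\{\widetilde F_i(c+s/\sqrt n)-F_i(c)\}=Z_{i,n}+sf_i(c)+o_{\P}(1).
\end{equation}
Here $Z_{D,n}$ and $Z_{H,n}$ are independent, do not depend on $s$, and are asymptotically $N(0,W_i(\I_c)/\tau_i)$. By \eqref{eq:close}, with $\gamma\to0$, expansion \eqref{eq:local} also holds for $\widehat F_{i,\conv}$. By monotonicity it is uniform over bounded $s$. The estimated quantile is therefore $c-n^{-1/2}\{Z_{H,n}/f_H(c)+o_{\P}(1)\}$, and
$$\sqrt n\{\widehat{\ROC}_{\conv}(p)-\ROC(p)\}=-Z_{D,n}+\ROC'(p)Z_{H,n}+o_{\P}(1).$$

For the area, let $\widetilde\theta(u)$ be the probability that a draw from $\widetilde F_D$ exceeds an independent draw from $\widetilde F_H$ by more than $u$. On the event \eqref{eq:close}, $\widehat{\AUC}_{\conv}$ lies between $\widetilde\theta(2\gamma/\sqrt n)$ and $\widetilde\theta(-2\gamma/\sqrt n)$. For $u=\pm2\gamma/\sqrt n$, the same projection argument gives
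$$\widetilde\theta(u)=\P(y_D>y_H+u)+\sum_i\frac1{n_i}\sum_j\left\{g_{i,1}(\bx_{i,j})+\frac{\delta_{i,j}}{a_i}g_{i,2}(\epsilon_{i,j})\right\}+o_{\P}(n^{-1/2}).$$
The first term is within $\|f_D\|_\infty|u|$ of the AUC. Let $\gamma\to0$ and apply the central limit theorem.
\end{proof}

The proof of Theorem \ref{thm:rank} needs two lemmas. For a real random variable $U$ with an independent copy $U'$, write $G_U(r)=\P(|U-U'|\le r)$. The first lemma is a variant of the inequality $G_V(2s)\le3G_V(s)$ of Alon and Yuster (1995); see also Li and Madiman (2019). We claim no novelty for it and give a short proof of the form we need.

\begin{lemma}\label{lem:123}
If $V$ has a positive density, then $G_V(r+s)\le G_V(r)+2G_V(s)$ for all $r,s>0$.
\end{lemma}

\begin{proof}
Let $\mathcal E=\{(v,v'):r<v'-v\le r+s\}$. Define the positive functions $\alpha(v)=\P\{(v,V')\in\mathcal E\}$ and $\beta(v')=\P\{(V,v')\in\mathcal E\}$. If $(v,v')$ and $(w,v')$ both belong to $\mathcal E$, then $|v-w|\le s$. Hence $\beta(v')\le\P(|V-v|\le s)$ whenever $(v,v')\in\mathcal E$. Integrating first over $V'$, we obtain
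$$\E\left\{\I_{\mathcal E}(V,V')\,\frac{\beta(V')}{\alpha(V)}\right\}\le G_V(s).$$
By symmetry, the same bound holds with the ratio inverted. Add the two bounds and use $x+1/x\ge2$ to get $\P\{(V,V')\in\mathcal E\}\le G_V(s)$. Finally, $G_V(r+s)-G_V(r)=2\P\{(V,V')\in\mathcal E\}$.
\end{proof}

Order three independent copies of $U$. Let $M$ and $m$ be the larger and the smaller of the two consecutive gaps, and let $R=M+m$ be the range. The Kruskal--Katona theorem, in the form given by Lov\'asz (1979, Problem 13.31), yields $\P(R\le r)\le G_U(r)^{3/2}$. We need the following stronger statement.

\begin{lemma}\label{lem:kk}
If $U$ has a density, then for every $r>0$,
$$\P(R\le r)+\P(M\le r)\le2\,G_U(r)^{3/2}.$$
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $U$ and define
\begin{align*}
b(x)&=\P(x-r\le U\le x),\\
k(x)&=\P(x-r\le U\le x,\ U-r\le U'<x-r),\\
h(x)&=\P\{|U-U'|\le r,\ \max(U,U')\le x\}=2\int_{-\infty}^xb\,d\nu.
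\end{align*}
Conditioning on the largest of the three copies gives
$$\P(R\le r)=3\int b^2\,d\nu,\qquad \P(M\le r<R)=6\int k\,d\nu.$$
The left--hand side of the lemma thus equals $6\int(b^2+k)\,d\nu$.

In the event defining $k(x)$, the variable $U'$ lies in $[x-2r,x-r)$. Therefore $k(x)\le b(x)b(x-r)$. Next, the event defining $h(x)$ contains three disjoint events: both variables lie in $[x-r,x]$; exactly one lies there and the other lies below that interval, within distance $r$ of the first; both lie in $[x-2r,x-r)$. Hence
$$h(x)\ge b(x)^2+2k(x)+b(x-r)^2.$$
Together these bounds give $b^2h\ge b^4+2b^2k+k^2=(b^2+k)^2$. Since $h$ is continuous and increases from $0$ to $G_U(r)$,
$$6\int(b^2+k)\,d\nu\le6\int b\sqrt h\,d\nu=3\int\sqrt h\,dh=2\,G_U(r)^{3/2}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
We prove \eqref{eq:rank} here; sharpness follows from Lemma \ref{lem:ex} below.

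We have $A=12\,\E\{F(U+V)F(U+V')\}-3$, with $V'$ an independent copy of $V$, and similarly for $B$. Add independent $N(0,\eta^2)$ variables to $U$ and $V$. As $\eta\to0$, the distribution function of the sum converges uniformly to $F$, because $F$ is continuous. So $A$ and $B$ converge too, and we may assume that $U$ and $V$ have positive densities.

Since $V-V'$ is symmetric and continuous,
$$2\,\E F(u+V)-1=\E\sign(u-U'+V-V')=\E\{\sign(u-U')\,G_V(|u-U'|)\}.$$
Consequently, for independent copies $U_1,U_2,U_3$ of $U$,
$$A=3\,\E\{\sign(U_1-U_2)\sign(U_1-U_3)\,G_V(|U_1-U_2|)\,G_V(|U_1-U_3|)\}.$$
Average over which of the three points plays the role of $U_1$. The product of signs is positive for the two outer points and negative for the middle one. With $\alpha=G_V(M)$, $\beta=G_V(m)$ and $\gamma=G_V(R)$, we get
$$A=\E(\gamma\alpha+\gamma\beta-\alpha\beta).$$
Lemma \ref{lem:123} gives $0\le\gamma-\alpha\le2\beta$, and so
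$$\gamma\alpha+\gamma\beta-\alpha\beta-\frac{\alpha^2+\gamma^2}{2}=\frac{(\gamma-\alpha)\{2\beta-(\gamma-\alpha)\}}2\ge0.$$
By Fubini's theorem and Lemma \ref{lem:kk},
$$A\ge\int_0^\infty\frac{\P(M>r)+\P(R>r)}2\,d(G_V^2)(r)\ge\int_0^\infty(1-G_U^{3/2})\,d(G_V^2)=\int_0^\infty G_V^2\,d(G_U^{3/2}).$$
Exchanging $U$ and $V$ gives $B\ge\int_0^\infty(1-G_V^{3/2})\,d(G_U^2)$.

The map $r\mapsto s=G_U(r)^{1/2}$ is continuous and strictly increasing onto $[0,1)$. Regard $t=G_V(r)^{1/2}\in[0,1]$ as a function of $s$. The two bounds become
$$A\ge3\int_0^1s^2t^4\,ds,\qquad B\ge1-4\int_0^1s^3t^3\,ds.$$
For fixed $s$, the function $3zs^2t^4-4s^3t^3$ has derivative $12s^2t^2(zt-s)$ in $t$. Its minimum over $[0,1]$ is thus attained at $t=\min(1,s/z)$. It follows that
$$zA+B\ge1-\int_0^z\frac{s^6}{z^3}\,ds+\int_z^1(3zs^2-4s^3)\,ds=z-\frac{z^4}7.\qedhere$$
\end{proof}

The next two lemmas supply the extremal models.

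\begin{lemma}\label{lem:slope}
Assume \ref{C1} and \ref{C2}. In one population, let $y=bx+\epsilon$, with a constant propensity and $\E x^2<\infty$. Suppose that $x$ has two atoms $x'\ne x''$. Suppose also that, for some $e_0$ and $C>0$, $\epsilon\ge e_0$ and $\P(\epsilon\le e_0+u)\ge Cu$ for small $u>0$. Let $y'$ and $y''$ be the smallest biomarkers observed at $x'$ and at $x''$, and put $\widehat b=(y''-y')/(x''-x')$. Then $\widehat\mu(x)=\widehat bx$ satisfies \ref{C5}.
\end{lemma}

\begin{proof}
The variable $y'-bx'-e_0$ is nonnegative. For small $u$, it exceeds $u$ with probability at most $(1-C'u)^{n_i}$, for some $C'>0$. The same holds at $x''$, so $\widehat b-b=O_{\P}(1/n)$. The moment condition gives $\max_j|x_j|=o_{\P}(\sqrt n)$, and \ref{C5} follows.
\end{proof}

Let $\nu_0$ be the mixture, with equal weights, of $N(0,1)$ and the point masses at $-2$ and $-3$. To \textsl{contaminate} a variable will mean to replace its law $\nu$ by $(1-\eta)\nu+\eta\nu_0$, with $\eta>0$ small. This provides two atoms and a component with a positive density, and changes the law by at most $\eta$ in total variation.

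\begin{lemma}\label{lem:ex}
Let $z_D,z_H\in(0,1]$. For any constant propensities, there is a sequence of simple linear models with $F_D=F_H=F$, satisfying the conditions of Lemma \ref{lem:slope}, along which
$$12\,v_{i,1}(F)\to1-\frac{4z_i^3}7,\qquad 12\,v_{i,2}(F)\to\frac{3z_i^4}7,\qquad i=D,H.$$
These limits give equality in \eqref{eq:rank} at $z=z_i$.
\end{lemma}

\begin{proof}
Label the populations $1$ and $2$ so that $z_1\le z_2$. For $0<u\le1$, put
$$T_z(u)=\min(1,u/\sqrt z),\qquad S_z(u)=u^2/T_z(u)=\max(u\sqrt z,u^2).$$
The functions $S_{z_2}$, $T_{z_2}/T_{z_1}$ and $T_{z_1}$ are distribution functions on $[0,1]$. The second has an atom of mass $\sqrt{z_1/z_2}$ at $0$. Let $\xi_1,\xi_2,\xi_3$ be independent with these respective laws, and put $X_k=\exp(N\xi_k)$. Take $y=x+\epsilon$, where $(x,\epsilon)$ is distributed as
$$(X_1+X_2,\ X_3)\quad\mbox{in population 1},\qquad(X_1,\ X_2+X_3)\quad\mbox{in population 2}.$$
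The biomarker then has the same distribution function $F$ in both populations.

The maximum $L=\max_k\xi_k$ has distribution function $u^2$, and $e^{NL}\le y\le3e^{NL}$. Hence $|F(y)-L^2|\le2\log3/N$, and as $N\to\infty$ we may replace $F(y)$ by the uniform variable $L^2$. In population $i$, we can write $L=\max(S,T)$, where $S$ is the maximum of the $\xi_k$ entering $x$ and $T$ is the maximum of those entering $\epsilon$. They are independent, with distribution functions $S_z$ and $T_z$ for $z=z_i$.

On $\{S>\sqrt z\}$ we have $L=S$. The complementary event has probability $z$. Given that event, $L^2=z\max(\omega,\omega')^2$, where $\omega=S/\sqrt z$ and $\omega'=T/\sqrt z$ are independent and uniform. Now $\E\{\max(\omega,\omega')^2\mid\omega\}=(1+2\omega^3)/3$, which has variance $1/28$. Therefore
$$\Var\E(L^2\mid T)=\frac{z^4}{28},\qquad\E\Var(L^2\mid S)=z^3\left(\frac1{12}-\frac1{28}\right)=\frac{z^3}{21}.$$
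Since $\Var L^2=1/12$, these are the stated limits.

Finally, contaminate $X_1$ in both populations, with $\eta\to0$ as $N\to\infty$. This preserves the limits and the equality $F_D=F_H$. The density of $y$ is now positive, and it is bounded because that of $X_3$ is. As $X_2$ has an atom at $1$, the covariate has two atoms in both populations. The condition on $\epsilon$ in Lemma \ref{lem:slope} holds with $e_0=1$ in population 1 and $e_0=2$ in population 2, because the density of $X_3$ is bounded below just to the right of $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:auc}]
Apply \eqref{eq:rank} to $U=\mu_i(\bx_i)$ and $V=\epsilon_i$, with $z=a_i$. This gives
$$W_i(F)=\frac{a_iA+B}{12a_i}\ge\frac1{12}\left(1-\frac{a_i^3}7\right),$$
which proves a). For b), use Lemma \ref{lem:ex} with $z_i=a_i$, Lemma \ref{lem:slope} and Proposition \ref{prop}b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:free}]
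The function $(1-a)z^4-7a(1-z)$ is strictly increasing on $[0,1]$, negative at $0$ and nonnegative at $1$, so it has a unique root. The equation for $z$ is equivalent to $a+(1-a)e(a)=z$. After multiplication by $12a\tau_i$, population $i$ contributes $aA+B$ to $\sigma^2_{\AUC}$ and $1-(1-a)A$ to $\sigma^2_{\rm free}$. By \eqref{eq:rank},
$$aA+B-e(a)\{1-(1-a)A\}=zA+B-e(a)\ge0.$$
Lemma \ref{lem:ex} with $z_D=z_H=z$ makes this difference tend to zero, while $1-(1-a)A\ge a$. As $a\to0$, the equation gives $z\to0$ and $z^4\sim7a$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:off}]
Fix $i$ with $\kappa_i>0$, and let $\varphi$ be the distribution function of the other population. Let $\Pi$ be the orthogonal projection in $L^2$ onto the centred variables of the form $g_1(\bx_i)+g_2(\epsilon_i)$. Let $Z$ and $Z_0$ be the standardized versions of $\varphi(y_i)$ and $F_i(y_i)$. Since $a_i\le1$, we have $W_i(\varphi)\ge\kappa_i\|\Pi Z\|^2$.

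By \eqref{eq:intro}, $\lambda=\|\Pi Z_0\|\ge\sqrt{6/7}$. The unit vector $Z_1=\Pi Z_0/\lambda$ satisfies $\langle Z_0,Z_1\rangle=\lambda$. Also $\langle Z_0,Z\rangle=\rho_i\ge0$, because both distribution functions are nondecreasing. Decompose $Z$ and $Z_1$ along $Z_0$ and its orthogonal complement. The Cauchy--Schwarz inequality gives
$$\|\Pi Z\|\ge\langle Z,Z_1\rangle\ge\rho_i\lambda-\sqrt{1-\rho_i^2}\sqrt{1-\lambda^2}\ge\frac{\sqrt6\,\rho_i-\sqrt{1-\rho_i^2}}{\sqrt7}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:roc}]
a) Fix a population, and put $a=a_i$ and $q=F_i(c)$. Represent $\mu_i(\bx_i)$ and $\epsilon_i$ as the quantile transforms of independent uniform variables $\xi$ and $\zeta$. The event $\{y_i\le c\}$ becomes a set $\mathcal S\subset[0,1]^2$ of area $q$, whose horizontal and vertical sections are intervals starting at $0$. The squared length of such an interval is twice the integral of the coordinate over it. Hence
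$$W_i(\I_c)=\frac2a\iint_{\mathcal S}(\xi+a\zeta)\,d\xi\,d\zeta-\left(1+\frac1a\right)q^2.$$
Among sets of area $q$, the integral is minimized by a sublevel set $\{\xi+a\zeta\le k\}$.

If $q\le a/2$, this set is a triangle, $k=\sqrt{2aq}$, and the integral is $2kq/3$. This gives the first expression for $w_a(q)$. If $a/2\le q\le1-a/2$, then $k=q+a/2$. The length of the horizontal section has variance $a^2/12$, and that of the vertical section has mean square $q-a/6$. The minimum is then $q(1-q)-a/12$. The case $q\ge1-a/2$ follows by taking complements and reflecting the square. Thus $W_i(\I_c)\ge w_{a_i}(F_i(c))$, and the bound follows because $w_a(q)=w_a(1-q)$.

Equality holds, for every $c$ at once, when $y_i=x_i+\epsilon_i$ with $x_i$ uniform on $(0,1)$ and $\epsilon_i$ uniform on $(0,a_i)$. Contaminate $x_i$. The resulting model is simple linear and satisfies the conditions of Lemma \ref{lem:slope}. Its density is continuous except at finitely many negative points. For each $q\in(0,1)$, as $\eta\to0$, the quantile $c_\eta$ of order $q$ converges to the uncontaminated quantile, which lies in $(0,1+a_i)$. So $W_i(\I_{c_\eta})\to w_{a_i}(q)$.

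Now apply an increasing affine map to $y_D$. Choose its shift and scale so that $1-F_D(c)$ and $f_D(c)/f_H(c)$ take the prescribed values. This leaves $W_D$ at each quantile unchanged, and Proposition \ref{prop}b) completes the proof of a).

b) On the diagonal, $\ROC(p)=p$ and $\ROC'(p)=1$. Direct integration gives
$$\int_0^1w_a(p)\,dp=\frac16-\frac a{12}+\frac{a^2}{60}.$$
For $a=1$ this equals $1/10$, whereas $\int_0^1p(1-p)\,dp=1/6$. If $a_D=a_H$, use the same contaminated uniform model in both populations, let $\eta\to0$, and apply dominated convergence.
\end{proof}

\small
\section*{References}
\begin{description}
\item Alon, N. and Yuster, R. (1995). The 123 theorem and its extensions. \textsl{Journal of Combinatorial Theory, Series A}, \textbf{72}, 322--331.

\item Ansari, J. and Rockel, M. (2026). The exact Spearman rho--footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation. arXiv:2608.20176.

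\item Bianco, A. M., Boente, G., Gonz\'alez--Manteiga, W. and P\'erez--Gonz\'alez, A. (2022). Estimators for covariate-adjusted ROC curves with missing biomarkers values. arXiv:2201.06483.

\item Blair, R. C., Sawilowsky, S. S. and Higgins, J. J. (1987). Limitations of the rank transform statistic in tests for interactions. \textsl{Communications in Statistics -- Simulation and Computation}, \textbf{16}, 1133--1145.

\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \textsl{Econometrica}, \textbf{66}, 315--331.

\item Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$--test. \textsl{Annals of Mathematical Statistics}, \textbf{27}, 324--335.

\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \textsl{Annals of Mathematical Statistics}, \textbf{19}, 293--325.

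\item Hsieh, F. and Turnbull, B. W. (1996). Nonparametric and semiparametric estimation of the receiver operating characteristic curve. \textsl{Annals of Statistics}, \textbf{24}, 25--40.

\item Li, J. and Madiman, M. (2019). A combinatorial approach to small ball inequalities for sums and differences. \textsl{Combinatorics, Probability and Computing}, \textbf{28}, 100--129.

\item Long, Q., Zhang, X. and Johnson, B. A. (2011). Robust estimation of area under ROC curve using auxiliary variables in the presence of missing biomarker values. \textsl{Biometrics}, \textbf{67}, 559--567.

\item Lov\'asz, L. (1979). \textsl{Combinatorial Problems and Exercises}. North--Holland, Amsterdam.

\item M\"uller, U. U. (2009). Estimating linear functionals in nonlinear regression with responses missing at random. \textsl{Annals of Statistics}, \textbf{37}, 2245--2277.

\item M\"uller, U. U., Schick, A. and Wefelmeyer, W. (2006). Imputing responses that are not missing. In \textsl{Probability, Statistics and Modelling in Public Health}, 350--363. Springer, New York.

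\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \textsl{Journal of the American Statistical Association}, \textbf{89}, 846--866.

\item Sued, M. and Yohai, V. J. (2013). Robust location estimation with missing data. \textsl{Canadian Journal of Statistics}, \textbf{41}, 111--132.

\item van der Vaart, A. W. and Wellner, J. A. (1996). \textsl{Weak Convergence and Empirical Processes}. Springer, New York.

\item Xu, H. and Tan, T. (2026). Model-assisted semi-supervised estimation of the Mann--Whitney probability under right censoring. arXiv:2611.11456.
\end{description}

\end{document}
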